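# Distributed Sketching below the Dimension Threshold: The Optimal One-Round Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the solutions of $q$ Gaussian sketches of a least squares problem with $d$ unknowns gives relative error $d/(q(m-d-1))$, provided that each sketch has $m>d+1$ rows. We determine what one round of communication can achieve with smaller sketches. Suppose that $m/d$ is a fixed constant below one, that the spectrum of $A^TA$ lies in $[1/\kappa,1]$ for a fixed $\kappa>1$, and that the target and the optimal residual have norms of constant order. For $q\le d/\log^2d$, the minimax relative error over all one-round protocols with at most $d^2$ bits is $q^{-\alpha+o(1)}$. The exponent $\alpha\in(0,1)$ is an explicit harmonic measure, of order $1/\sqrt\kappa$ for large $\kappa$. It is attained by averaging one vector from each worker.

Our lower bound is uniform in $\kappa$ and shows that the communication cost jumps at $m=d$. For $\log^2d\le\kappa\le d$ and small $\varepsilon\ge1/d$, relative error $\varepsilon$ costs $\tilde O(d/\varepsilon)$ bits if $m\ge(1+\gamma)d$, where $\gamma>0$ is fixed. If $m\le(1-\gamma)d$, it costs $\tilde\Theta(d^2/\varepsilon)$ bits, however many workers are available.

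## 1 Introduction

We study one-round distributed sketching for the problem of minimizing $f(x)=\|Ax-b\|_2^2$, where $A\in\mathbb R^{n\times d}$. Each of $q$ workers receives an independent sketch $(S_kA,S_kb)$ with $m$ rows and sends one message to a master node. Bartan and Pilanci [1] showed that, for Gaussian sketches with $m>d+1$, the average $\bar x$ of the sketched solutions satisfies

$$\frac{\mathbb E f(\bar x)-f(x^*)}{f(x^*)}=\frac1q\cdot\frac{d}{m-d-1}.\tag{1}$$

The error decays like $1/q$ and does not depend on the conditioning of $A$. This is the advantage that [1] identifies over asynchronous gradient methods.

Both applications in [1] call for small sketches. A serverless worker may be unable to store $d^2$ numbers. Also, for fixed privacy parameters, the privacy theorem of [1] limits the sketch size to $O(n^2/d^2)$, which is less than $d$ once $n\ll d^{3/2}$. It is therefore natural to ask what replaces (1) when $m<d$. The workers could regularize, correct their bias, or send other statistics, and the master could combine their messages nonlinearly.

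We show that, with at most $d^2$ bits in total, none of these options restores either property of (1). The optimal error decays like $q^{-\alpha+o(1)}$ for an exponent $\alpha<1$ that we compute exactly. For example, if $m=d/2$ and $A^TA$ has condition number at most $100$, then $\alpha\approx0.15$. Asymptotically, each halving of the worst-case error then takes about one hundred times as many workers.

### 1.1 Related Work and Main Contributions

The bias and variance of sketched least squares have been studied for many sketches [2, 3, 4, 5], in the regime where the sketched problem is overdetermined. For regularized problems, the works [6, 7, 8] analyze averaging and bias correction for particular estimators. We optimize over all local computations and all aggregation rules.

Several communication lower bounds are known. Duchi et al. [9] treat regression with fixed designs. Clarkson and Woodruff [10] obtain a bound of order $d^2/\varepsilon$ for streams of adversarial entrywise updates. The closest result to ours is that of Arjevani and Shamir [11], who show that one round can require $\Omega(d^2)$ bits for adversarially chosen similar quadratics. They point out that their constructions do not apply to randomly partitioned data. Dagan, Kur and Shamir [12] prove an $\Omega(d^2)$ bound when the parties hold about $d$ random equations in total. The works [13, 14] concern memory and high precision for isotropic Gaussian streams. In our setting, all workers have identically distributed data, their number is arbitrary, and the difficulty appears already at constant accuracy.

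Our contributions are as follows.

- We construct a local estimator whose average has error $q^{-\alpha+o(1)}$, for fixed $m/d<1$ and fixed $\kappa$ (Theorem 1).
- We prove a lower bound for arbitrary one-round protocols (Theorem 2). It matches this exponent when the total communication is at most $d^2$ bits and $q\le d/\log^2d$ (Corollary 1).
- We deduce that, for $m\le(1-\gamma)d$ and $\log^2d\le\kappa\le d$, forwarding raw rows of the sketches is optimal up to a logarithmic factor for small errors $\varepsilon\ge1/d$ (Corollary 2).

The proofs use several existing ideas. Kong and Valiant [15] combine unbiased estimates of covariance polynomials with polynomial approximation, in order to estimate the optimal loss from fewer than $d$ samples. Barnes, Han and Özgür [16] bound the Fisher information of a short message and apply the van Trees inequality. The idea that a worker cannot tell which direction of its matrix matters appears in [11]. Minimax exponents obtained from complex analysis appear in [17]. The main new ingredient is a prior on regression problems under which hiding the relevant direction from each worker becomes a problem of analytic extrapolation.

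## 2 Preliminaries

The matrices $S_k\in\mathbb R^{m\times n}$ are independent and have i.i.d. $\mathcal N(0,1)$ entries, and $n\ge d+1$. The rows $(a_i^T,y_i)$ of a sketch are then i.i.d. centered Gaussian vectors with covariance $[A,b]^T[A,b]$. Our results therefore also apply to regression from i.i.d. Gaussian samples with unknown covariance.

In a *one-round protocol*, worker $k$ sends a string $M_k$ of $B_k$ bits computed from $(S_kA,S_kb)$. The master computes $\hat x$ from $M_1,\dots,M_q$ and has no other access to the data. Shared randomness and unlimited computation are allowed. We consider the class

$$\mathcal P_\kappa=\Big\{(A,b):\ \tfrac1\kappa I\preceq A^TA\preceq I,\quad\|b\|_2\le1,\quad f(x^*)\ge\tfrac14\Big\}.$$

The minimax relative error is

$$\mathcal E(q,B)=\inf\ \sup_{(A,b)\in\mathcal P_\kappa}\frac{\mathbb Ef(\hat x)-f(x^*)}{f(x^*)},$$

where the infimum is over protocols with $\sum_kB_k\le B$. On $\mathcal P_\kappa$, the relative error is within a factor of four of the excess loss $f(\hat x)-f(x^*)=\|A(\hat x-x^*)\|_2^2$.

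Write $I_\kappa=[1/\kappa,1]$ and $\mathbb D_r=\{z\in\mathbb C:|z-1|\le r\}$. We denote the supremum norm on a set $E$ by $\|\cdot\|_E$. For $0<\rho<1$, the disc $\mathbb D_{1/\sqrt\rho}$ contains $0$ in its interior.

**Definition 1.** Let $0<\rho<1$ and $\kappa>1$. Let $\omega$ be the continuous function on $\mathbb D_{1/\sqrt\rho}$ that equals $0$ on $I_\kappa$, equals $1$ on the boundary circle, and is harmonic elsewhere. We define $\alpha(\rho,\kappa)=\omega(0)$.

**Lemma 1.** With $k=\sqrt\rho\,(1-1/\kappa)$,

$$\alpha(\rho,\kappa)=\frac{\displaystyle\int_k^{\sqrt\rho}\frac{dx}{\sqrt{x(x-k)(1-kx)}}}{\displaystyle\int_k^{1}\frac{dx}{\sqrt{x(x-k)(1-kx)}}}\ \le\ \frac{2}{\sqrt{(1-\rho)\kappa}}.\tag{2}$$

The function $\alpha$ is continuous and tends to $1$ as $\rho\uparrow1$. For fixed $\rho$, the product $\alpha\sqrt\kappa$ has a positive limit as $\kappa\to\infty$.

The letters $c,C$ denote positive constants that depend only on the parameters declared fixed. They may change from line to line. All proofs are in the appendix.

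## 3 Gaussian Sketch

We begin with the estimator computed from one sketch. For $1\le j\le m$, let $(m)_j=m(m-1)\cdots(m-j+1)$ and

$$U_j=\frac1{(m)_j}\sum_{i_1,\dots,i_j\ \text{distinct}}a_{i_1}(a_{i_1}^Ta_{i_2})\cdots(a_{i_{j-1}}^Ta_{i_j})\,y_{i_j}.$$

Independence of the rows gives $\mathbb EU_j=(A^TA)^jx^*$.

> **Algorithm 1: Polynomial averaging.**
>
> **Input:** a real polynomial $P(t)=1+\sum_{j=1}^Np_jt^j$ with $N<m$.
>
> **Worker $k$:** compute $U_1,\dots,U_N$ from its sketch and send $\hat x_k=-\sum_jp_jU_j$.
>
> **Master:** return $\bar x=\frac1q\sum_k\hat x_k$.

The next lemma controls the bias by the size of $P$ on the spectrum. It controls the variance by the size of $P$ on a disc of radius slightly above $\sqrt{d/m}$.

**Lemma 2.** Suppose that $0\prec A^TA\preceq I$. Let $r>1$ be such that $\chi^2:=\frac{d+1+2N}{r^2(m-N)}<1$. Then $\mathbb E\hat x_k-x^*=-P(A^TA)x^*$ and

$$\big(\mathbb E\|A(\hat x_k-\mathbb E\hat x_k)\|_2^2\big)^{1/2}\le\frac{2r}{(r-1)(1-\chi)^2}\,\|P\|_{\mathbb D_r}\|b\|_2.$$

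The constraint $P(0)=1$ is imposed at a point inside the disc. A polynomial that is very small on $I_\kappa$ must therefore be large on the disc. Balancing the two effects gives the following result.

**Theorem 1 (Averaging).** Fix $0<\rho<1$, $\kappa>1$ and $\eta>0$. Let $d\ge C$, $m=\lfloor\rho d\rfloor$ and $q\le e^{cd}$. There is a polynomial $P$ of degree at most $C\log(2q)$ for which Algorithm 1 satisfies

$$\mathbb Ef(\bar x)-f(x^*)\le Cq^{-\alpha(\rho,\kappa)+\eta}\|b\|_2^2$$

whenever the spectrum of $A^TA$ lies in $I_\kappa$. On $\mathcal P_\kappa$, the same bound holds with messages of $Cd\log(qd)$ bits each.

### 3.1 Lower Bound for Arbitrary Protocols

Our main result shows that the exponent in Theorem 1 cannot be improved. Its constant does not depend on the condition number.

**Theorem 2 (Lower bound).** Fix $0<\rho<\rho'<1$ and $\eta>0$. There is $c>0$ with the following property. Let $d\ge1/c$, $m\le\rho d$, $\kappa'>1$ and $\kappa=(1+\eta)\kappa'$, and suppose that $q,B,\kappa\le e^{cd}$. Then

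$$\mathcal E(q,B)\ge\frac{c\,q^{-\alpha(\rho',\kappa')}}{1+B/d^2}.$$

The proof constructs a random problem containing a Gaussian matrix $\Gamma$ with $\Theta(d^2)$ entries. Accurate prediction requires information about $\Gamma^Tu$ for a hidden direction $u$. A worker that cannot locate $u$ must spread its bits over all directions. Under our prior, the worker's posterior means for the hidden vectors are ridge regression solutions. We choose $u$ so that their contributions cancel, by extrapolating the ridge parameter to zero. The cost of this extrapolation is governed by the same slit disc as the upper bound.

**Corollary 1 (Optimal rate).** Fix $0<\rho<1$, $\kappa>1$ and $\eta>0$, and write $\alpha=\alpha(\rho,\kappa)$. For all large $d$, $m=\lfloor\rho d\rfloor$ and $1\le q\le d/\log^2d$,

$$c\,q^{-\alpha-\eta}\le\mathcal E(q,d^2)\le C\,q^{-\alpha+\eta}.$$

**Remark 1.** Fix $\rho<1$ and let $m\le\rho d$. By (2), Theorem 2 gives $\mathcal E(q,d^2)\ge cq^{-C/\sqrt\kappa}$ for $4\le\kappa\le e^{cd}$ and $q\le e^{cd}$. Thus, with $d^2$ bits, even a small constant relative error requires $e^{\Omega(\sqrt\kappa)}$ workers. By (1), a constant number suffices when $m=2d$.

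### 3.2 Communication Cost

Let $B^*(\varepsilon)$ be the least $B$ such that $\mathcal E(q,B)\le\varepsilon$ for some number of workers $q$.

**Corollary 2 (Jump at the threshold).** Fix $0<\gamma<1$. Let $d$ be large, $\log^2d\le\kappa\le d$ and $1/d\le\varepsilon\le c$. Then

$$B^*(\varepsilon)\le\frac{Cd\log d}{\varepsilon}\qquad\text{if }m\ge(1+\gamma)d,$$

$$\frac{cd^2}{\varepsilon}\le B^*(\varepsilon)\le\frac{Cd^2\log d}{\varepsilon}\qquad\text{if }1\le m\le(1-\gamma)d.$$

The first bound is attained by the algorithm of [1]. The second upper bound is attained by forwarding $O(d/\varepsilon)$ sketched rows to the master. Below the threshold, local computation thus saves at most a logarithmic factor.

## 4 Other Sketching Matrices

The lower bound extends to other independent oblivious sketches when $n$ is large. It does not rely on keeping the sketching matrices secret.

**Proposition 1.** Let $S_1,\dots,S_q\in\mathbb R^{m\times n}$ be independent of each other and of the data. Suppose that the projection $\Pi_k$ onto the row space of $S_k$ satisfies $\mathbb E\Pi_k\preceq\frac mnI$. Then Theorem 2 holds for these sketches when $n$ is sufficiently large in terms of the other parameters, even if every party knows all the $S_k$.

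The hypothesis holds whenever $\mathbb E\Pi_k$ is a multiple of the identity. This includes Gaussian sketches, randomized Hadamard sketches, uniform sampling, and the hybrid of uniform sampling followed by a Gaussian sketch. Data-dependent methods such as leverage score sampling are not covered.

## 5 Conclusion

We have shown that the condition $m>d$ in distributed sketching is a threshold for all one-round protocols. Below it, the optimal error with $d^2$ bits follows a slower power law, whose exponent depends on the condition number. Averaging still attains that exponent with a suitable local estimator. We have not optimized the running time of this estimator. Removing the $o(1)$ in the exponent, and treating dependent sketches, remain open.

## Appendix A: Proofs

### A.1 The Exponent

**Proof of Lemma 1.** The substitution $x=\sqrt\rho(1-z)$ maps the domain to the unit disc slit along $[0,k]$, and maps $0$ to $\sqrt\rho$. The Schwarz–Christoffel integral

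$$\Psi(x)=\int_k^x\frac{dt}{\sqrt{t(t-k)(1-kt)}}$$

maps the upper half-plane onto a rectangle. Its real part is zero on $[0,k]$, is constant on $[1/k,\infty)$, and has zero normal derivative on the rest of the real line. By reflection, $\operatorname{Re}\Psi$ is bounded and harmonic outside these two slits.

Inversion in the unit circle exchanges the slits. By uniqueness for the Dirichlet problem, $\operatorname{Re}\Psi(x)+\operatorname{Re}\Psi(1/\bar x)$ is constant. Hence $\operatorname{Re}\Psi$ is constant on the unit circle, and $\omega=\operatorname{Re}\Psi/\Psi(1)$. This proves the formula.

The denominator $\Psi(1)=\Psi(1/k)/2$ is the complete elliptic integral of the first kind with modulus $\sqrt{1-k^2}$, so it is at least $\pi/2$. In the numerator we have $1-kx\ge1-\rho$, and

$$\int_k^{\sqrt\rho}\frac{dx}{\sqrt{x(x-k)}}=2\operatorname{artanh}(\kappa^{-1/2}).$$

For $\kappa\ge2$ this is at most $2.5/\sqrt\kappa$, which gives the inequality in (2). For $\kappa<2$ the inequality is trivial. The continuity and the limits follow from the same expressions. ∎

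### A.2 Averaging

**Proof of Lemma 2.** The bias formula follows from $\mathbb EU_j=(A^TA)^jx^*$.

For the variance, put $D=d+1$ and choose $L\in\mathbb R^{D\times D}$ with $L^TL=[A,b]^T[A,b]$. We may write $(a_i,y_i)=L^Tg_i$ with independent standard Gaussian vectors $g_i$. Let $e$ be the last coordinate vector and $\Pi=I-ee^T$. Define

$$T=\Pi L^TL,\qquad W_i=g_ig_i^T-I,\qquad E_i=\Pi L^TW_iL.$$

Then $(U_j,0)$ is the average of $(T+E_{i_1})\cdots(T+E_{i_j})e$ over distinct indices.

Let $R=(z-T)^{-1}$. Expanding the products and collecting the terms with exactly $s$ factors $E_i$ gives

$$L(\hat x_k-\mathbb E\hat x_k,\,0)=-\sum_{s=1}^N\frac1{2\pi i}\oint_{|z-1|=r}P(z)V_s(z)\,dz,\tag{3}$$

where $V_s$ is the average of $LRE_{i_1}R\cdots E_{i_s}Re$ over distinct indices. The norm of the left side is $\|A(\hat x_k-\mathbb E\hat x_k)\|_2$.

The symmetric matrix $H=L\Pi L^T$ has spectrum in $[0,1]$, and $LR=(z-H)^{-1}L$. Therefore

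$$V_s=\frac1{(m)_s}\sum_{\text{distinct}}QW_{i_1}QW_{i_2}\cdots QW_{i_s}v,\qquad Q=H(z-H)^{-1},\quad v=(z-H)^{-1}Le.$$

For $t\in[0,1]$ and $|z-1|=r$, we have $|z-t|\ge r-1+t\ge rt$. Hence $\|Q\|\le1/r$ and $\|v\|_2\le\|b\|_2/(r-1)$.

In $\mathbb E\|V_s\|_2^2$, two tuples contribute only if they contain the same indices. Number the matrix index positions in a product by $1,\dots,2s$, so that the $j$th factor $W$ occupies the pair $\{2j-1,2j\}$. Since $\mathbb EW_{ab}W_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, the quantity $(m)_s\,\mathbb E\|V_s\|_2^2$ is a sum over the permutations $\pi$ of the positions that preserve this pairing.

Each term is a product of traces and one factor of the form $v^*(\cdots)v$. It contains $2s$ factors $Q$ or $\bar Q$ in total. If it has $\tau(\pi)$ traces, its modulus is at most $D^{\tau(\pi)}\|Q\|^{2s}\|v\|_2^2$.

Let $\mathfrak m$ be the matching $\{2,3\},\{4,5\},\dots,\{2s,1\}$. At most one trace passes through the output coordinate. Every other trace corresponds to a cycle of $\mathfrak m\cup\pi\mathfrak m$ that avoids the edge $\{2s,1\}$. Thus $\tau(\pi)$ is at most the number of cycles of $\mathfrak m\cup\pi\mathfrak m$.

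The matching $\mathfrak m$ and the original pairing together form a single cycle. Hence $\pi$ is determined by $\pi\mathfrak m$ and $\pi(1)$, and each matching arises from at most $2s$ permutations. Finally, Wick's formula gives

$$\sum_{\mathfrak m'}D^{\#\text{cycles}(\mathfrak m\cup\mathfrak m')}=\mathbb E\|g_1\|_2^{2s}=D(D+2)\cdots(D+2s-2),$$

where the sum is over all perfect matchings. We conclude that $\mathbb E\|V_s\|_2^2\le2s\chi^{2s}\|b\|_2^2/(r-1)^2$. Minkowski's inequality in (3), together with $\sum_s\sqrt{2s}\,\chi^s\le2/(1-\chi)^2$, finishes the proof. ∎

**Proof of Theorem 1.** We may assume $\eta<\alpha:=\alpha(\rho,\kappa)$. Choose $\rho_0<\rho$ with $|\alpha_0-\alpha|\le\eta/2$, where $\alpha_0=\alpha(\rho_0,\kappa)$. Choose radii $\rho^{-1/2}<r<r_1<r_2<\rho_0^{-1/2}$.

Let $\Phi$ map the interior of $\mathbb D_{1/\sqrt{\rho_0}}\setminus I_\kappa$ conformally onto an annulus $1<|w|<\mu$, with the slit corresponding to the inner circle. Then $|\Phi|=\mu^{\omega}$, where $\omega$ is the function in Definition 1 for $\rho_0$. For an integer $j\ge1$, set

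$$G(z)=\frac1{2\pi i}\oint_{|w-1|=r_2}\frac{\Phi(w)^j}{w-z}\,dw.$$

This function is analytic near $\mathbb D_{r_1}$ and is bounded on that disc by $C\mu^j$.

Fix a small $\eta_0\in(0,\eta/2)$ and move the contour to the level curve $\omega=\eta_0$. This curve surrounds $I_\kappa$ and excludes $0$. We obtain

$$\|G\|_{I_\kappa}\le C\mu^{j\eta_0},\qquad|G(0)-\Phi(0)^j|\le C\mu^{j\eta_0}.$$

Thus $|G(0)|\ge\mu^{j\alpha_0}/2$ once $j$ exceeds a constant. Choose such a $j$ with $\sqrt q\le\mu^j\le C\sqrt q$.

The Taylor polynomial of $G/G(0)$ at $1$, of degree $N\le C\log(2q)$, approximates it within $1/(2q)$ on $\mathbb D_r$. Divide this polynomial by its value at $0$ and take real parts of its coefficients. The result is a real polynomial $P$ with $P(0)=1$ and

$$\|P\|_{I_\kappa}^2\le Cq^{-\alpha+\eta},\qquad\|P\|_{\mathbb D_r}^2\le Cq^{1-\alpha+\eta}.$$

For $q\le e^{cd}$ with $c$ small, the number $\chi$ in Lemma 2 is bounded away from $1$. The error of the average equals the squared bias plus $1/q$ times the variance, so the first claim follows.

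For the bit count, consider any local estimator with $\mathbb E\|A\hat x_k\|_2^2\le Cq$ on $\mathcal P_\kappa$. Replace it by $0$ if its norm exceeds $\kappa q^2$. This moves its mean by at most $\mathbb E\|\hat x_k\|_2^2/(\kappa q^2)\le C/q$ and does not increase $\mathbb E\|A\hat x_k\|_2^2$. Then round each coordinate to a multiple of $1/(q\sqrt d)$. The message has $O(d\log(\kappa qd))$ bits, and the average has excess loss at most

$$\Big(\|A(\mathbb E\hat x_k-x^*)\|_2+\frac Cq\Big)^2+\frac{2\,\mathbb E\|A\hat x_k\|_2^2+2}{q},\tag{4}$$

where $\hat x_k$ denotes the original estimator. For Algorithm 1, this is at most $Cq^{-\alpha+\eta}$. ∎

### A.3 The Lower Bound

We use the following standard facts [18, 19]. Let $G$ be an $m\times p$ standard Gaussian matrix.

- If $m\le p$, its singular values lie in $[\sqrt p-\sqrt m-t,\ \sqrt p+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$.
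- For $\Lambda\succeq0$, we have $\mathbb E\|G\Lambda^{1/2}\|\le\sqrt{\operatorname{tr}\Lambda}+\sqrt{m\|\Lambda\|}$.
- If $m/p\to\rho_1<1$, the spectral distribution of $G^TG/p$ converges in probability, in Kolmogorov distance, to the Marchenko–Pastur law. For $\zeta>0$, the integral $\sigma$ of $1/(s+\zeta)$ against this law is the positive solution of $\zeta=1/\sigma-\rho_1/(1+\sigma)$.

In this subsection, constants depend only on $\rho,\rho',\eta$, and $\alpha=\alpha(\rho',\kappa')$. Extra rows can only help, so we take $m=\lfloor\rho d\rfloor$. Fix $\rho<\rho_1<\rho_2<\rho'$ and split $d=p+\ell$ with $p=\lfloor d\rho/\rho_1\rfloor$. Then $m/p\to\rho_1$ and $\ell\ge cd$. Define

$$\zeta(t)=\frac t{1-t}-\rho_1t.$$

This function is increasing on $[0,1)$, and $\zeta(0)=0$.

**Lemma 3 (Extrapolation).** There is a compact interval $\mathcal I\subset(0,\infty)$, depending only on $\rho_1,\rho_2$ and containing $[(1-\sqrt{\rho_1})^2,(1+\sqrt{\rho_1})^2]$ in its interior, with the following property. For every $q\ge1$ there are nodes $t_1,\dots,t_J\in[1/\kappa',1)$, with $1\le J\le C\log(2q)$, and real weights $\lambda_j$ such that

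$$\|\lambda\|_1\le q^{\alpha/2},\qquad\sup_{s\in\mathcal I}\Big|\sum_j\lambda_j\frac{s}{s+\zeta(t_j)}-1\Big|\le Cq^{(\alpha-1)/2}.$$

*Proof.* With $\tau=1-t$,

$$\psi_s(t):=\frac s{s+\zeta(t)}=\frac{s\tau}{1+(s-1-\rho_1)\tau+\rho_1\tau^2}.$$

If $|s-1-\rho_1|\le2\sqrt{\rho_1}$, both roots $\tau$ of the denominator have modulus $\rho_1^{-1/2}$. By compactness, the functions $\psi_s$ are analytic and uniformly bounded on $\mathbb D_{1/\sqrt{\rho_2}}$ for $s$ in a slightly larger interval $\mathcal I$. Their Taylor polynomials at $1$, of degree $N=\lceil C\log(2q)\rceil$, therefore approximate them within $q^{-1/2}$ on $\mathbb D':=\mathbb D_{1/\sqrt{\rho'}}$.

For a polynomial $P$, the maximum principle applied to $\log|P|$ on the slit disc gives

$$|P(0)|\le\|P\|_{I_{\kappa'}}^{1-\alpha}\|P\|_{\mathbb D'}^{\alpha}\le q^{\alpha/2}\|P\|_{I_{\kappa'}}+q^{(\alpha-1)/2}\|P\|_{\mathbb D'}.$$

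By the Hahn–Banach theorem, evaluation at $0$ on real polynomials of degree at most $N$ is a sum of two functionals, bounded respectively by the two terms on the right. By Carathéodory's theorem, the first functional is $\sum_j\lambda_jP(t_j)$, with at most $N+2$ nodes in $I_{\kappa'}$ and $\|\lambda\|_1\le q^{\alpha/2}$.

Apply this to the Taylor polynomial of $\psi_s$, and use $\psi_s(0)=1$. The total error is at most $Cq^{(\alpha-1)/2}+(1+q^{\alpha/2})q^{-1/2}$. A node at $1$ can be dropped because $\psi_s(1)=0$. If no node remains, add one with weight zero. ∎

**Proof of Theorem 2.** Let $\theta>0$ be a small constant, chosen in Step 3. The constant in the restriction $q,B,\kappa\le e^{cd}$ is chosen afterwards, so $J/d$ is as small as needed.

Take the nodes and weights of Lemma 3, and put

$$\zeta_j=\zeta(t_j),\qquad h_j=\theta\sqrt{\frac{|\lambda_j|+1/J}{\|\lambda\|_1+1}},\qquad g_j=\frac{\lambda_j}{h_j}.$$

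Then $\|h\|_2=\theta$ and $\|g\|_2\le2q^{\alpha/2}/\theta$.

**Step 1: the prior.** For $F=[F_1,\dots,F_J]\in\mathbb R^{p\times J}$, define

$$\tilde F=\begin{bmatrix}F\\-h^T\end{bmatrix},\qquad\Omega=I_{p+1}+\tilde F\tilde F^T.$$

Draw $F$ with density proportional to

$$\det(\Omega)^{-m/2}\exp\Big(-\frac p2\sum_j\zeta_j\|F_j\|_2^2\Big).\tag{5}$$

Independently, draw $\Gamma\in\mathbb R^{(p+1)\times\ell}$ with i.i.d. $\mathcal N(0,\theta^2/d)$ entries.

Given $(F,\Gamma)$, a sketched row is generated from independent vectors $\xi\sim\mathcal N(0,\Omega^{-1})$ and $z\sim\mathcal N(0,I_\ell)$. Its first $p$ features and its response form the vector $\xi+\Gamma z$. Its remaining $\ell$ features are $z$. Choose $[A,b]$ so that its Gram matrix is the covariance of this row. Worker $k$ then observes

$$(\Xi_k+Z_k\Gamma^T,\ Z_k),$$

where $\Xi_k$ and $Z_k$ have $m$ independent rows distributed as $\xi$ and $z$.

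Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. For $x=(x_1,x_2)\in\mathbb R^p\times\mathbb R^\ell$ and $v=(x_1,-1)$,

$$f(x)=v^T\Omega^{-1}v+\|\Gamma^Tv+x_2\|_2^2.$$

Since $e^T\Omega e=1+\theta^2$, the minimum is $f(x^*)=1/(1+\theta^2)$, attained at $v^*=-\Omega e/(1+\theta^2)$. With $\hat v=(\hat x_1,-1)$, it follows that

$$f(\hat x)-f(x^*)=\|\Omega^{-1/2}(\hat v-v^*)\|_2^2+\|\Delta\|_2^2,\qquad\Delta=\Gamma^T\hat v+\hat x_2.\tag{6}$$

**Step 2: the posterior for one worker.** Drop the index $k$ and write $\Xi=[X,\nu]$ with $\nu\in\mathbb R^m$. Put $K=XX^T/p$. The determinant in (5) cancels the determinant in the likelihood of $\Xi$. The posterior density of $F$ given $\Xi$ is therefore proportional to

$$\exp\Big(-\frac12\sum_j\big(\|XF_j-h_j\nu\|_2^2+p\zeta_j\|F_j\|_2^2\big)\Big).$$

Thus the columns of $F$ are conditionally independent, with

$$F_j\mid\Xi\ \sim\ \mathcal N(h_j\Lambda_jX^T\nu,\ \Lambda_j),\qquad\Lambda_j=(p\zeta_jI+X^TX)^{-1}.\tag{7}$$

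Given $F$, we have $X=G\Sigma_X^{1/2}$ for a standard Gaussian matrix $G$. Here $\Sigma_X$ is the upper left block of $\Omega^{-1}$. It satisfies

$$(I+FF^T)^{-1}\preceq\Sigma_X\preceq I,$$

and it equals the identity on $\operatorname{range}(F)^\perp$, a subspace of codimension at most $J$. The entries of $\nu$ are conditionally i.i.d. Gaussians with variance at most $1$. By the singular value bounds, the event

$$\mathcal G=\{\operatorname{spec}K\subset\mathcal I,\ \ \|\nu\|_2\le2\sqrt m\}$$

has probability at least $1-e^{-cd}$.

**Step 3: the problem belongs to the class.** In this step, $C_0$ denotes constants that do not depend on $\theta$. Let

$$\sigma=\kappa'-1,\qquad\zeta_0=\zeta(1/\kappa')=\frac1\sigma-\frac{\rho_1}{1+\sigma},\qquad\Lambda_0=(p\zeta_0I+X^TX)^{-1}.$$

Then $\Lambda_j\preceq\Lambda_0$ and $\zeta_0\sigma\ge1-\rho_1$. In particular, $\|\Lambda_0\|\le C_0\sigma/p$.

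The quantity $\zeta_0\operatorname{tr}\Lambda_0$ is the average of $\zeta_0/(\zeta_0+s)$ over the eigenvalues $s$ of $X^TX/p$. This function has total variation $1$. Replacing $X$ by $G$ is a change of rank at most $J$, so it changes the average by $O(J/p)$. Replacing one row of $G$ changes it by $O(1/p)$. The Marchenko–Pastur theorem and the bounded differences inequality now give

$$|\zeta_0\operatorname{tr}\Lambda_0-\zeta_0\sigma|\le\theta$$

with probability at least $1-e^{-cd}$, uniformly in $\kappa'$. On this event, $\operatorname{tr}\Lambda_0\le(1+C_0\theta)\sigma$.

On $\mathcal G$, formula (7) gives $\|\mathbb E[F\mid\Xi]\|_F\le\theta\|X^+\|\,\|\nu\|_2\le C_0\theta$. The centered columns have covariances at most $\Lambda_0$. By Jensen's inequality and the second fact above, the centered matrix has conditional expected norm at most $\sqrt{\operatorname{tr}\Lambda_0}+\sqrt{J\|\Lambda_0\|}$. Its norm is a $\|\Lambda_0\|^{1/2}$-Lipschitz function of standard Gaussian variables. Gaussian concentration gives, with probability at least $1-e^{-cd}$,

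$$\|F\|\le(1+C_0\theta)\sqrt\sigma+C_0\theta,\qquad\text{so that}\qquad1+\|F\|^2\le(1+C_0\theta)\kappa'.$$

Also, $\|\Gamma\|\le3\theta$ with probability at least $1-e^{-cd}$.

The feature covariance is $M\operatorname{diag}(\Sigma_X,I)M^T$ for a matrix $M$ with $\|M-I\|\le\|\Gamma\|$. On the above events,

$$\frac{(1-3\theta)^2}{(1+C_0\theta)\kappa'}I\preceq A^TA\preceq(1+3\theta)^2I,\qquad\|b\|_2^2\le1+9\theta^2.$$

We can therefore fix $\theta$ so that $(A,b)/(1+3\theta)\in\mathcal P_\kappa$ with probability at least $1-e^{-cd}$. We run the protocol on this rescaled problem, which has the same solution.

We may assume that $\|\hat x\|_2\le3\sqrt\kappa$. Indeed, on $\mathcal P_\kappa$ we have $\|x^*\|_2\le\sqrt\kappa$. A longer output has excess loss at least $4$, whereas the output $0$ has excess loss at most $1$. We also condition on the randomness of the protocol. Let $\mathcal R$ be the expectation of (6) over the prior and the sketches.

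**Step 4: the information in one message.** Define

$$w=(Fg,-1),\qquad u=\Omega^{-1}w,\qquad\beta_k=\Xi_kw.$$

We have $w=\tilde Fg+(h^Tg-1)e$, $\Omega\succeq I$ and $\tilde F^T\Omega^{-1}\tilde F\preceq I$. Hence, for every $F$,

$$\|u\|_2\le\|\Omega^{-1/2}w\|_2\le2\|g\|_2+1\le Cq^{\alpha/2}.\tag{8}$$

Again drop the index $k$. By (7), the conditional mean and covariance of $\beta=XFg-\nu$ given $\Xi$ are

$$\bar\beta=\Big(\sum_j\lambda_jK(K+\zeta_j)^{-1}-I\Big)\nu,\qquad\sum_jg_j^2K(K+\zeta_j)^{-1}\preceq\|g\|_2^2I.$$

On $\mathcal G$, Lemma 3 gives $\|\bar\beta\|_2^2\le Cdq^{\alpha-1}$. Everywhere, $\|\bar\beta\|_2\le2q^{\alpha/2}\|\nu\|_2$. By the Cauchy–Schwarz inequality and the restriction on $q$,

$$\mathbb E\|\bar\beta\|_2^2\le Cdq^{\alpha-1}.\tag{9}$$

Define

$$s_k=\mathbb E[Z^T\beta\mid F,\Gamma,M_k],\qquad\bar Z=\mathbb E[Z\mid\Xi,\Gamma,M_k].$$

The pair $(Z,\Gamma)$ is independent of $(F,\Xi)$, and $M_k$ is a function of $(\Xi,Z,\Gamma)$. So $F$ is conditionally independent of $(Z,\Gamma,M_k)$ given $\Xi$. In particular,

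$$\mathbb E[Z^T\beta\mid F,\Xi,\Gamma,M_k]=\bar Z^T\beta.$$

Jensen's inequality and the same conditional independence give

$$\mathbb E\|s_k\|_2^2\le\mathbb E\|\bar Z^T\beta\|_2^2\le\mathbb E\|\bar Z^T\bar\beta\|_2^2+\|g\|_2^2\,\mathbb E\|\bar Z\|_F^2.$$

By Jensen's inequality again, the first term is at most $\mathbb E\|Z^T\bar\beta\|_2^2=\ell\,\mathbb E\|\bar\beta\|_2^2$.

For the second term, a standard Gaussian $Z$ satisfies $\|\mathbb E[Z\mid E]\|_F^2\le2\log(1/\mathbb P(E))$ for every event $E$ of positive probability. This follows from Jensen's inequality applied to $e^{\langle Z,\mathbb E[Z\mid E]\rangle}$. Apply it conditionally on $(\Xi,\Gamma)$ and average over the values of $M_k$. The message has entropy at most $B_k\log2$, so $\mathbb E\|\bar Z\|_F^2\le2B_k$. Summing over the workers and using (9), we obtain

$$\sum_{k=1}^q\mathbb E\|s_k\|_2^2\le Cq^\alpha(d^2+B).\tag{10}$$

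**Step 5: integration by parts.** Fix $F$ and consider the joint density of $\Gamma$ and all the observed sketches. Differentiate it in $\Gamma$ in the direction $ue_i^T$, where $e_i$ is a coordinate vector of $\mathbb R^\ell$, keeping the observations fixed. The logarithmic derivative is the $i$th coordinate of

$$\sum_kZ_k^T\beta_k-\frac d{\theta^2}\Gamma^Tu.$$

The output depends only on the observations, so the derivative of $\Delta_i$ is $u^T\hat v$. Integration by parts is valid because the output is bounded and the density has Gaussian decay in $\Gamma$. Summing over $i$ gives

$$\ell\,\mathbb E[u^T\hat v]=-\mathbb E\Big\langle\Delta,\ \sum_kZ_k^T\beta_k-\frac d{\theta^2}\Gamma^Tu\Big\rangle.$$

The vector $\Delta$ is a function of $\Gamma$ and the messages, and the workers are independent given $(F,\Gamma)$. We may therefore replace $Z_k^T\beta_k$ by $s_k$. This gives

$$\ell\,\mathbb E[u^T\hat v]=-\mathbb E\langle\Delta,s\rangle,\qquad s=\sum_ks_k-\frac d{\theta^2}\Gamma^Tu.$$

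Given $(F,\Gamma)$, the vectors $s_k$ are independent and centered. Also, $u$ is independent of $\Gamma$. By (8) and (10),

$$\mathbb E\|s\|_2^2=\sum_k\mathbb E\|s_k\|_2^2+\frac{d\ell}{\theta^2}\mathbb E\|u\|_2^2\le Cq^\alpha(d^2+B).$$

On the other hand,

$$u^T\hat v=w^T\Omega^{-1}v^*+w^T\Omega^{-1}(\hat v-v^*)=\frac1{1+\theta^2}+w^T\Omega^{-1}(\hat v-v^*).$$

The Cauchy–Schwarz inequality, with (6) and (8), now yields

$$\frac1{1+\theta^2}\le\sqrt{\mathcal R}\,\Big(Cq^{\alpha/2}+\frac{(\mathbb E\|s\|_2^2)^{1/2}}\ell\Big).$$

Since $\ell\ge cd$, we conclude that $\mathcal R\ge cq^{-\alpha}/(1+B/d^2)$.

**Step 6: restriction to the class.** The excess loss is always at most $C\kappa(1+\|\Gamma\|^2)$. The exceptional event of Step 3 therefore contributes at most $C\kappa e^{-c_1d}$ to $\mathcal R$, for a constant $c_1>0$. If the constant in $q,B,\kappa\le e^{cd}$ is small enough, this is less than half of the lower bound just proved. The remainder comes from problems whose rescaled versions lie in $\mathcal P_\kappa$. Averaging over the randomness of the protocol completes the proof. ∎

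### A.4 Consequences

**Proof of Corollary 1.** For $q\le d/\log^2d$ and large $d$, the protocol of Theorem 1 uses at most $d^2$ bits. For the lower bound, apply Theorem 2 with $(\rho',\kappa')$ close enough to $(\rho,\kappa)$ that $\alpha(\rho',\kappa')\le\alpha+\eta$. ∎

**Proof of Corollary 2.** Suppose first that $m\ge(1+\gamma)d$. By [1], the sketched least squares solution is unbiased and satisfies $\mathbb E\|A\hat x_k\|_2^2\le1+d/(m-d-1)$. By (4), it suffices to use $O(1/\varepsilon)$ workers sending $O(d\log d)$ bits each.

Now let $m\le(1-\gamma)d$. For the lower bound, we may take $\kappa=\log^2d$ and assume $B\le d^3$. After discarding workers that send no bits, we have $q\le d^3$. Apply Theorem 2 with $\rho=1-\gamma$, $\rho'=1-\gamma/2$ and $\eta=1$. By (2), the exponent is at most $C/\log d$. Hence $\varepsilon\ge c/(1+B/d^2)$, which gives the claim for small $\varepsilon$.

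For the upper bound, the workers forward $M=\lceil Cd/\varepsilon\rceil$ rows in total. The entries are clipped to $[-d,d]$ and rounded to multiples of $d^{-20}$. The master solves the resulting problem and replaces the solution by $0$ if its norm exceeds $3\sqrt\kappa$.

With probability at least $1-e^{-cd}$, no entry is clipped, the sketched matrix has singular values in $[\frac12\sqrt{M/\kappa},\,2\sqrt M]$, and the sketched target has norm at most $2\sqrt M$. On this event, rounding changes the solution by at most $1/d$. Off this event, the excess loss is at most $C\kappa$. By (1), the unrounded solution has expected relative error $d/(M-d-1)$. Choosing $C$ large proves the bound. ∎

**Proof of Proposition 1.** Draw the covariance matrix $\Sigma$ of a row as in the proof of Theorem 2. Take $\theta$ smaller and rescale by $1+4\theta$, so that the constraints of $\mathcal P_\kappa$ hold with slack outside the exceptional event. Set $[A,b]=n^{-1/2}G\Sigma^{1/2}$, where $G$ is an independent $n\times(d+1)$ standard Gaussian matrix. As $n\to\infty$, the Gram matrix of $[A,b]$ converges to $\Sigma$ in probability.

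Condition on the sketches, and let $O_k$ have orthonormal rows spanning the row space of $S_k$. The input of worker $k$ is a known function of $O_kG\Sigma^{1/2}$. The stacked matrix $(O_kG)_k$ has independent Gaussian columns with covariance $I+E$, where

$$\mathbb E\|E\|_F^2=\sum_{j\ne k}\operatorname{tr}(\mathbb E\Pi_j\,\mathbb E\Pi_k)\le\frac{q^2m^2}n.$$

Its expected total variation distance from a standard Gaussian matrix therefore tends to zero. Up to this error, the protocol is one for independent Gaussian sketches with at most $m$ rows, with the $S_k$ acting as shared randomness.

As in Step 3, we may assume $\|\hat x\|_2\le3\sqrt\kappa$. Outside the exceptional event, the two approximations then change the expected loss by $o(1)$, uniformly over protocols. The lower bound of Theorem 2 follows for large $n$, after halving $c$. ∎
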